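\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfn}{\mathsf{n}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\ess}{\operatorname{spec}_{\rm ess}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bmo}{\mathrm{bmo}}

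\title{A square-root gap for stochastic linear quadratic problems with random coefficients and terminal state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stochastic linear quadratic problem with the almost sure terminal constraint $MX(T)=b$. The noise is a one-dimensional Brownian motion, all coefficients including $M$ are bounded and may be random, the cost is uniformly convex, and $MM^\top$ is uniformly positive definite. Penalizing the constraint with weight $\rho$ gives a family of backward stochastic Riccati equations. We prove that, in the supremum norm, a Schur complement of their solutions either converges at rate $\rho^{-1}$ or cannot converge faster than $\rho^{-1/2}$. The constraint mapping is surjective if and only if the first case occurs and the penalized values stay bounded. An example shows that the exponent $1/2$ is optimal. In the surjective case we obtain the Lagrange multiplier and the optimal control in closed form. Finally, without surjectivity, we recover the spectrum of the Hessian of the dual problem from one scalar function of $\rho$.
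\end{abstract}

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\mathbb P)$ carrying a one-dimensional standard Brownian motion $W$. Let $\mathbb F=\{\cF_t\}$ be the augmented filtration generated by $W$. A control $u\in L^2_{\mathbb F}(0,T;\R^m)$ drives the $\R^n$-valued state $X=X^{x,u}$ through
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(0)=x,
\end{equation}
at the cost
\begin{equation}\label{cost}
J(u)=\frac12\E\Big[\int_0^T\big(\langle QX,X\rangle+\langle Ru,u\rangle\big)dt+\langle GX(T),X(T)\rangle\Big].
\end{equation}
Given an $\ell\times n$ matrix $M$ and a target $b\in\cH:=L^2_{\cF_T}(\Omega;\R^\ell)$, we are concerned with the constrained linear quadratic (LQ) problem
\begin{equation*}
\text{minimize } J(u)\quad\text{subject to}\quad MX^{x,u}(T)=b\quad\text{a.s.}\tag{CSLQ}
\end{equation*}
All the coefficients, including $M$, are bounded and may be random.

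Without the constraint, the problem is solved by a backward stochastic Riccati equation. This is due to Tang \cite{Tang} for positive weights and to Sun, Xiong and Yong \cite{SXY} for uniformly convex costs. Zhang and Zhang \cite{ZZ} treated (CSLQ) by Lagrangian duality. They proved strong duality and the convergence of an augmented Lagrangian method (ALM) when the cost is uniformly convex and $u\mapsto MX^{x,u}(T)$ maps onto $\cH$. As they do, we call the latter condition (A4). Their work leaves two questions. The first is how to recognize (A4). They show that it amounts to an observability inequality on the whole of $\cH$, but their rank conditions are only sufficient and require constant matrices. The second is how to find the multiplier. Their formula for the optimal control contains it as an undetermined random vector, and it also needs an extra bound on the Riccati solution.

For $M=I$, condition (A4) is exact controllability in the sense of Peng \cite{Peng94}. L\"u and Wang \cite{LW} give a complete algebraic classification for constant coefficients, and Wang, Yang, Yong and Yu \cite{WYYY} give Gramian criteria for random coefficients with nondegenerate $D$. For partial targets, Wang and Yu \cite{WY} obtain rank conditions for time-invariant systems and several equivalent formulations, among them observability inequalities and a random Gramian. Liu, L\"u, Zhang and Zhang \cite{LLZZ} use the weaker property of finite codimension as a constraint qualification. Closed-form solutions of constrained LQ problems are known for deterministic coefficients and a prescribed terminal state \cite{BSX}. Ackermann, Kruse, Petrov and Popier \cite{AKPP} allow random coefficients and a random $M$, for states without diffusion and $b=0$.

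We answer both questions through an object that the ALM already computes: the Riccati solution $P_\rho$ with terminal value $G+\rho M^\top M$. Put
\begin{equation}\label{defPi}
H_\rho=P_\rho-P_0,\qquad \Pi_\rho=H_\rho-H_\rho D(R+D^\top P_\rho D)^{-1}D^\top H_\rho .
\end{equation}
The matrix $\Pi_\rho(t)$ measures how much the penalty adds to the cost of a burst of noise at time $t$, after the best instantaneous correction. It increases with $\rho$, and its distance from its limit is
\begin{equation}\label{defE}
\cE(\rho)=\sup_{\rho'\ge\rho}\ \operatorname*{ess\,sup}_{(t,\omega)}|\Pi_{\rho'}-\Pi_\rho|\in[0,\infty].
\end{equation}

Assume that the cost is uniformly convex and that $MM^\top$ is uniformly positive definite; the second assumption is necessary for (A4). Our results are the following.
\begin{enumerate}[(i)]
\item There is a gap in the possible rates: either $\cE(\rho)=O(\rho^{-1})$, or $\cE(\rho)\ge c\rho^{-1/2}$ for some $c>0$ and all large $\rho$. Condition (A4) holds exactly when the first case occurs and $P_\rho(0)$ is bounded in $\rho$. A quantitative version certifies (A4) from $P_0$, $P_\rho$ and $P_{2\rho}$ at one finite $\rho$ (Theorem \ref{gap}).
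\item The exponent $1/2$ cannot be lowered. There is a three-dimensional system for which $P_\rho(0)$ is bounded, $\cE(\rho)$ is of exact order $\rho^{-1/2}$, and (A4) fails (Theorem \ref{sharp}). This cannot happen for deterministic coefficients (Remark \ref{det}).
\item Under (A4), the multiplier and the optimal control are given by one Riccati equation with bounded terminal value, one linear backward equation and one linear forward equation. No extra bound on the Riccati solution is needed (Theorem \ref{closed}).
\item Whether or not (A4) holds, the spectrum of the dual Hessian is determined by the scalar function
\begin{equation}\label{defw}
w(\rho)=\tr H_\rho(0)+\E\int_0^T\tr\Pi_\rho\,dt
\end{equation}
(Theorem \ref{spectrum}). In particular, (A4) holds if and only if $w$ is holomorphic at $\rho=\infty$, and every feasible problem has a multiplier if and only if $w$ is meromorphic there.
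\end{enumerate}
These criteria are analytic rather than algebraic. They impose no rank condition on $D$ and no regularity in $(t,\omega)$.

Several ideas in the proofs come from elsewhere. Closedness of spaces of stochastic integrals was related to reverse H\"older inequalities in \cite{DMSSS}, and such inequalities govern linear systems with BMO coefficients \cite{DT,Jackson}. Lemma \ref{forward} is a quantitative estimate of that kind. Peng \cite{Peng00} used Riccati equations with a parameter, and changes of variables between them, to find eigenvalues of stochastic Hamiltonian systems with deterministic coefficients. The measures of Section \ref{prelim} follow the pattern of Weyl--Titchmarsh theory, and Lemma \ref{limit} uses the method of limit operators \cite{RRS}.

Section \ref{prelim} states the assumptions and reduces the problem to a normal form. The gap is proved in Section \ref{secgap} and shown to be sharp in Section \ref{secsharp}. Section \ref{secclosed} solves (CSLQ), and Section \ref{secspec} determines the spectrum.

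\section{Preliminaries and assumptions}\label{prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\E_\tau$ for the conditional expectation given $\cF_\tau$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable or a process, or the norm of an operator, and $\|\cdot\|_\infty$ denotes the essential supremum. Spaces are complexified when needed. For progressively measurable processes let
\[
\|Y\|_{\sup}=\Big\|\sup_t|Y(t)|\Big\|,\qquad \|g\|_1=\Big\|\int_0^T|g|\,dt\Big\|,\qquad
\|\gamma\|_{\bmo}^2=\sup_\tau\Big\|\E_\tau\int_\tau^T|\gamma|^2dt\Big\|_\infty ,
\]
where $\tau$ runs over the stopping times with values in $[0,T]$. For continuous $Y$,
\begin{equation}\label{carleson}
\|\gamma Y\|\le\|\gamma\|_{\bmo}\|Y\|_{\sup},\qquad \|\gamma h\|_1\le2\|\gamma\|_{\bmo}\|h\|.
\end{equation}
The first inequality follows by integrating by parts against the running maximum of $|Y|^2$. The second follows from it by duality and Doob's inequality. They also justify taking expectations in It\^o's formula below, except where we localize.

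The following three assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $A,B,C,D$ are bounded and progressively measurable.
\item[(A2)] $Q,R$ are bounded, symmetric and progressively measurable. $G$ and $M$ are bounded and $\cF_T$-measurable, $G$ is symmetric, and $MM^\top$ has a bounded inverse.
\item[(A3)] There is $\delta>0$ such that $J^0(u)\ge\delta\|u\|^2$ for all $u$, where $J^0$ is the cost \eqref{cost} with $x=0$.
\end{enumerate}
The condition under investigation is not assumed unless we say so:
\begin{enumerate}
\item[(A4)] The attainable space $\mathcal R=\{MX^{0,u}(T):u\in L^2_{\mathbb F}(0,T;\R^m)\}$ equals $\cH$.
\end{enumerate}

For $\rho\ge0$ consider the Riccati equation
\begin{equation}\label{ric}
\begin{cases}
dP_\rho=-\big[P_\rho A+A^\top P_\rho+C^\top P_\rho C+\Lambda_\rho C+C^\top\Lambda_\rho+Q-L_\rho^\top K_\rho^{-1}L_\rho\big]dt+\Lambda_\rho\,dW,\\
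P_\rho(T)=G+\rho M^\top M,
\end{cases}
\end{equation}
where $K_\rho=R+D^\top P_\rho D$ and $L_\rho=B^\top P_\rho+D^\top P_\rho C+D^\top\Lambda_\rho$. We use the following result.

\begin{lemma}[{\cite[Section 6]{SXY}}]\label{cited}
Equation \eqref{ric} has a unique symmetric solution such that $P_\rho$ is bounded and continuous, $\|\Lambda_\rho\|<\infty$, and $K_\rho$ is uniformly positive definite. For each $x$, the minimizer of $J(u)+\frac\rho2\|MX^{x,u}(T)\|^2$ satisfies $u=-K_\rho^{-1}L_\rho X$.
\end{lemma}

From now on $\kappa$ is a constant that may change from line to line. It depends only on the dimensions, $T$, $\delta$, and the bounds of the coefficients and of $(MM^\top)^{-1}$, $P_0$, $K_0^{-1}$. In particular it does not depend on $\rho$. Put $\Theta=-K_0^{-1}L_0$ and
\[
\sA=A+B\Theta,\quad \sC=C+D\Theta,\quad \sB=BK_0^{-1/2},\quad \sD=DK_0^{-1/2},\quad \Delta=\sD\sD^\top .
\]
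We take everywhere bounded versions of $\sB$ and $\sD$. The processes $\sA$ and $\sC$ may be unbounded, but the usual estimates survive.

\begin{lemma}\label{stab}
\begin{enumerate}[(i)]
\item $\|\Lambda_0\|_{\bmo}+\|\sA\|_{\bmo}+\|\sC\|_{\bmo}\le\kappa$.
\item For a stopping time $\tau$ and an $\cF_\tau$-measurable $\xi$, the solution on $[\tau,T]$ of
\[
dX=(\sA X+g)dt+(\sC X+h)dW,\qquad X(\tau)=\xi,
\]
satisfies $\|X\|_{\sup}\le\kappa(\|\xi\|+\|g\|_1+\|h\|)$.
\item If $\xi$ is $\cF_T$-measurable and $\|\xi\|+\|g\|_1<\infty$, then the equation
\[
d\varphi=-(\sA^\top\varphi+\sC^\top\psi+g)dt+\psi\,dW,\qquad\varphi(T)=\xi,
\]
has exactly one solution with $\|\varphi\|_{\sup}<\infty$, and $\|\varphi\|_{\sup}+\|\psi\|\le\kappa(\|\xi\|+\|g\|_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply It\^o's formula to $\tr\tilde P^2$, where $\tilde P=P_0+\|P_0\|_\infty I\ge0$. Since $\tr(\tilde PL_0^\top K_0^{-1}L_0)\ge0$, the drift is at least $|\Lambda_0|^2-\kappa(1+|\Lambda_0|)$. This bounds $\Lambda_0$ in $\bmo$, and hence $\sA$ and $\sC$.

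(ii) Suppose that $u\in L^2_{\mathbb F}$ and
\[
dX=(AX+Bu+g)dt+(CX+Du+h)dW,\qquad X(\tau)=\xi .
\]
Let $J_\tau$ be the cost of $(X,u)$ on $[\tau,T]$. It\^o's formula for $\langle P_0X,X\rangle$ gives
\begin{align}\label{square}
2J_\tau={}&\E\langle P_0(\tau)\xi,\xi\rangle+\|K_0^{1/2}(u-\Theta X)\|^2\nonumber\\
&+\E\int_\tau^T\big[2\langle P_0X,g\rangle+2\langle\Lambda_0X+P_0(CX+Du),h\rangle+\langle P_0h,h\rangle\big]dt .
\end{align}
Now let $X$ be as in (ii), and assume first that $\|X\|_{\sup}<\infty$. Then $u=\Theta X\in L^2_{\mathbb F}$ by \eqref{carleson}. Write $\mathsf d=\|\xi\|+\|g\|_1+\|h\|$ and extend $u$ by zero before $\tau$. The standard estimate for bounded coefficients gives $\|X-X^{0,u}\|_{\sup}\le\kappa\mathsf d$, so $\|X\|_{\sup}\le\kappa(\|u\|+\mathsf d)$. By (A3) and \eqref{square},
\[
\delta\|u\|^2-\kappa\mathsf d(\mathsf d+\|u\|)\le J_\tau\le\kappa\mathsf d(\mathsf d+\|u\|).
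\]
Hence $\|u\|\le\kappa\mathsf d$, and the estimate follows.

To remove the assumption, let $\Phi$ be the fundamental matrix of $d\Phi=\sA\Phi\,dt+\sC\Phi\,dW$. It is invertible, and $\|\Phi\|_{\sup}<\infty$ because its columns are optimal states, by Lemma \ref{cited}. Let $\tau_k$ be the first time after $\tau$ at which $|X|+|\Phi^{-1}|\ge k$, or $T$ if there is none. Multiply the data by the indicator of $\{|\xi|+|\Phi(\tau)^{-1}|\le k\}$, and set $g=h=0$ after $\tau_k$. The new solution is bounded up to $\tau_k$ and is $\Phi$ times a bounded vector afterwards, so the estimate applies to it. Fatou's lemma gives (ii).

(iii) Let $u$ minimize $J^0(u)-\E\langle\xi,X(T)\rangle-\E\int_0^T\langle g,X\rangle dt$, where $X=X^{0,u}$. By (A3), $\|u\|\le\kappa(\|\xi\|+\|g\|_1)$. The first-order condition is $Ru=B^\top p+D^\top q$, where
\[
dp=-(A^\top p+C^\top q-QX+g)dt+q\,dW,\qquad p(T)=\xi-GX(T).
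\]
Set $\varphi=p+P_0X$ and $\psi=q+\Lambda_0X+P_0(CX+Du)$. Then $B^\top\varphi+D^\top\psi=K_0(u-\Theta X)$. By It\^o's formula the drift of $\varphi$ is
\[
-(A^\top\varphi+C^\top\psi+g)+L_0^\top(u-\Theta X)=-(\sA^\top\varphi+\sC^\top\psi+g).
\]
The bound follows from \eqref{carleson}. If $\varphi$ is the difference of two solutions, then $\Phi^\top\varphi$ is a local martingale with integrable supremum and terminal value zero. So $\varphi=0$.
\end{proof}

By Lemma \ref{stab} and \eqref{square}, the substitution $v=K_0^{1/2}(u-\Theta X)$ is a bijection of the square-integrable controls on $[\tau,T]$. It gives the normal form
\begin{equation}\label{normal}
dX=(\sA X+\sB v)dt+(\sC X+\sD v)dW,\qquad 2J_\tau=\E\langle P_0(\tau)\xi,\xi\rangle+\|v\|^2 .
\end{equation}
Write $MX(T)=F_\tau\xi+\Gamma_\tau v$ for the solution with $X(\tau)=\xi$, and put
\[
\cG_\tau=\Gamma_\tau\Gamma_\tau^*,\qquad \cG=\cG_0,\qquad c_*=\min\spec\cG .
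\]
The operators $F_\tau$, $\Gamma_\tau$ and $\cG_\tau$ are bounded by $\kappa$ and commute with multiplication by bounded $\cF_\tau$-measurable scalars. The dual functional of (CSLQ) is
\begin{equation}\label{dual}
\inf_u\big\{J(u)+\E\langle\lambda,MX^{x,u}(T)-b\rangle\big\}
=\tfrac12\langle P_0(0)x,x\rangle+\E\langle\lambda,F_0x-b\rangle-\tfrac12\E\langle\cG\lambda,\lambda\rangle .
\end{equation}
We call $\cG$ the dual Hessian. Since $\mathcal R$ is the range of $\Gamma_0$, condition (A4) means that $c_*>0$, and $\mathcal R$ has finite codimension if and only if $0\notin\ess\cG$.

Given $\lambda\in\cH$ and $X(0)$, we solve the Hamiltonian system
\begin{equation}\label{HS}
\begin{cases}
d\varphi=-(\sA^\top\varphi+\sC^\top\psi)dt+\psi\,dW,& \varphi(T)=M^\top\lambda,\\
dX=(\sA X+\sB v)dt+(\sC X+\sD v)dW,& v=\sB^\top\varphi+\sD^\top\psi .
\end{cases}
\end{equation}
By It\^o's formula, for every stopping time $\tau$,
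\begin{equation}\label{flow}
\varphi(\tau)=F_\tau^*\lambda,\qquad v|_{[\tau,T]}=\Gamma_\tau^*\lambda,\qquad MX(T)=\cG_\tau\lambda+F_\tau X(\tau).
\end{equation}
Since $\|\Gamma_0^*\lambda\|\le\kappa\|M^\top\lambda\|$, the invertibility required in (A2) is a consequence of (A4).

Let $z=1/\rho$. Lemma \ref{stab} and \eqref{square} also apply with $G+\rho M^\top M$ in place of $G$, with constants depending on $\rho$. Therefore the minimum of $\|v\|^2+\rho\|F_\tau\xi+\Gamma_\tau v\|^2$ over $v$ equals $\E\langle H_\rho(\tau)\xi,\xi\rangle$. In other words,
\begin{equation}\label{weyl}
H_\rho(\tau)=F_\tau^*(\cG_\tau+z)^{-1}F_\tau .
\end{equation}
In particular $H_\rho\ge0$. Since $K_\rho=K_0+D^\top H_\rho D$, definition \eqref{defPi} reads $\Pi_\rho=H_\rho(I+\Delta H_\rho)^{-1}$. The resolvent identity then gives
\begin{equation}\label{hat}
\Pi_\rho(t)=F_t^*(\widehat\cG_t+z)^{-1}F_t,\qquad\widehat\cG_t:=\cG_t+F_t\Delta(t)F_t^* .
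\end{equation}

\begin{lemma}\label{meas}
There are progressively measurable families $\mu_t,\nu_t$ of positive semidefinite matrix measures on $[0,\kappa]$, of mass at most $\kappa$, such that $t\mapsto\mu_t$ is weakly continuous a.s.\ and
\begin{equation}\label{stieltjes}
H_\rho(t)=\int\frac{\mu_t(ds)}{s+z},\qquad\Pi_\rho(t)=\int\frac{\nu_t(ds)}{s+z}.
\end{equation}
For continuous $f$, stopping times $\tau$ and $t\in[0,T]$,
\[
F_\tau^*f(\cG_\tau)F_\tau=\int f\,d\mu_\tau,\qquad F_t^*f(\widehat\cG_t)F_t=\int f\,d\nu_t .
\]
\end{lemma}

\begin{proof}
Fix $t$. The operator $F_t^*f(\cG_t)F_t$ commutes with bounded $\cF_t$-measurable scalars, so it is multiplication by a random matrix. It is linear and positive in $f$. Applying the Riesz representation theorem pathwise, on a countable dense set of functions $f$, we get $\mu_t$. The first identity in \eqref{stieltjes} then holds a.s.\ for all rational $t$ and $z$.

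The measures in question form a weakly compact set, and each is determined by its transform at rational $z>0$. As $H_\rho$ is continuous in $t$, the family $\mu_t$ has a weakly continuous extension to $[0,T]$. The formula at $\tau$ follows from \eqref{weyl}, because the functions $(s+z)^{-1}$ span a dense subspace of $C[0,\kappa]$.

Given a matrix measure $\mu$ with transform $H$, let $\iota:\mathbb C^n\to L^2(\mu)$ be the embedding of the constants. For a matrix $\Delta\ge0$, let $\nu$ be the compression by $\iota$ of the spectral measure of the operator $s+\iota\Delta\iota^*$ on $L^2(\mu)$. Its transform is $H(I+\Delta H)^{-1}$, so $\nu$ depends continuously on $(\mu,\Delta)$. Applying this to $(\mu_t,\Delta(t))$ defines $\nu_t$. The last formula follows from \eqref{hat}.
\end{proof}

\begin{lemma}\label{limit}
For almost every $t$, $\spec\widehat\cG_t\subset\ess\cG$. Consequently $\nu_t$ is carried by $\ess\cG$ for almost every $(t,\omega)$.
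\end{lemma}

\begin{proof}
Let $t\in(0,T)$ be a Lebesgue point of $r\mapsto\Delta(r)\in L^1(\Omega)$. Put
\[
e_\theta(r)=\E_re^{i\theta W(t)},\qquad e_\theta'=i\theta e_\theta1_{[0,t]},
\]
so that $de_\theta=e_\theta'\,dW$. On $[0,t]$ we have $|e_\theta'(r)|^2=\theta^2e^{-\theta^2(t-r)}$. Hence, for every $Y\in L^2_{\mathbb F}$,
\begin{equation}\label{small}
\|e_\theta1_{[0,t]}Y\|\to0,\qquad\|e_\theta'Y\|_1\to0\qquad(\theta\to\infty).
\end{equation}

Fix $\lambda\in\cH$, with $(\varphi,\psi)$ as in \eqref{HS}, and let $\lambda_\theta=e^{i\theta W(t)}\lambda$. The pair $(e_\theta\varphi,\ e_\theta\psi+e_\theta'\varphi)$ solves the equation of Lemma \ref{stab}(iii) with $\xi=M^\top\lambda_\theta$ and $g=-e_\theta'(\psi+\sC^\top\varphi)$. By \eqref{small}, the control $v_\theta=\Gamma_0^*\lambda_\theta$ satisfies
\[
v_\theta=e_\theta'\sD^\top\varphi+o(1)\quad\text{in }L^2_{\mathbb F}(0,t).
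\]
Let $X_\theta$ be its state in \eqref{normal}, started from zero. Put $\chi(r)=\E_r[\Delta(t)\varphi(t)]$ and $d\chi=\chi'dW$. On $[0,t]$, the process $X_\theta-e_\theta\chi$ solves the equation of Lemma \ref{stab}(ii) with $\xi=-e_\theta(0)\chi(0)$ and
\[
g=e_\theta\sA\chi+\sB v_\theta-e_\theta'\chi',\qquad h=e_\theta(\sC\chi-\chi')+\sD v_\theta-e_\theta'\chi .
\]
By \eqref{small}, $\|\xi\|+\|g\|_1\to0$ and $h=e_\theta'(\Delta\varphi-\chi)+o(1)$. Now $|e_\theta'|^2$ is an approximate identity at the Lebesgue point $t$, the process $\Delta$ is bounded, and $\varphi,\chi$ are continuous in $L^2(\Omega)$ with $\chi(t)=\Delta(t)\varphi(t)$. So $\|h\|\to0$ as well. By \eqref{flow},
\[
\cG\lambda_\theta=\cG_t\lambda_\theta+F_tX_\theta(t)=e^{i\theta W(t)}\widehat\cG_t\lambda+o(1).
\]
The vectors $\lambda_\theta$ have norm $\|\lambda\|$ and tend weakly to zero, by the Riemann--Lebesgue lemma. Taking for $\lambda$ approximate eigenvectors of $\widehat\cG_t$, we conclude by Weyl's criterion.
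\end{proof}

\section{The square-root gap}\label{secgap}

The solutions $H_\rho$ blow up as $\rho\to\infty$, so we first change variables. For a scalar $a$ put
\[
V=aI-\Delta,\qquad U=\sB\sB^\top+a(\sA+\sA^\top),\qquad Z=a\sC+\sD\sB^\top .
\]
For any solution of \eqref{HS}, the process $y=X-a\varphi$ satisfies
\begin{equation}\label{yeq}
dy=(\sA y+U\varphi+Z^\top\psi)dt+(\sC y+Z\varphi-V\psi)dW .
\end{equation}
If $S=H(I+aH)^{-1}$ and $\Pi=H(I+\Delta H)^{-1}$, then
\begin{equation}\label{alg}
(I-SV)^{-1}=I+\Pi V,\qquad(I+\Pi V)S=\Pi,\qquad(I+\Delta H)(I+aH)^{-1}=I-VS .
\end{equation}

In this section and in Section \ref{secclosed} we take $a=1+\|\Delta\|_\infty$, so that $V\ge I$. This choice will make the Riccati equation coercive, uniformly in $\rho$. Fix $\rho=1/z>0$ and write $H=H_\rho$ and $\Pi=\Pi_\rho$. Then $S$ is an It\^o process with $0\le S\le I/a$. Let $\Xi$ be its martingale integrand, and define
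\begin{equation}\label{ab}
\Upsilon=\sC-ZS+V\Xi,\qquad\alpha=\sA-US-Z^\top(\Xi+\Pi\Upsilon),\qquad\beta=(I+V\Pi)\Upsilon .
\end{equation}

\begin{lemma}\label{decouple}
The process $S$ solves
\begin{equation}\label{Sric}
\begin{cases}
dS=-\big[S\sA+\sA^\top S-SUS+\Xi(\sC-ZS)+(\sC-ZS)^\top\Xi+\Xi V\Xi+\Upsilon^\top\Pi\Upsilon\big]dt+\Xi\,dW,\\
S(T)=M^\top(aMM^\top+z)^{-1}M,
\end{cases}
\end{equation}
and $\|\Xi\|_{\bmo}\le\kappa$. For a solution of \eqref{HS}, let $\eta=\varphi+Sy$, let $\zeta$ be the martingale integrand of $\eta$, and put $\vartheta=(I+\Pi V)\zeta-\Pi Z\eta$. Then
\begin{gather}
\psi=\vartheta-(\Xi+\Pi\Upsilon)y,\label{psi}\\
d\eta=-(\alpha^\top\eta+\beta^\top\zeta)dt+\zeta\,dW,\label{eta}\\
dy=(\alpha y+U\eta+Z^\top\vartheta)dt+(\beta y+Z\eta-V\vartheta)dW.\label{yy}
\end{gather}
The equation $dY=\alpha Ydt+\beta YdW$ has an invertible matrix solution with $\|Y\|_{\sup}<\infty$.
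\end{lemma}

\begin{proof}
Write $dS=\dot S\,dt+\Xi\,dW$, and substitute $\varphi=\eta-Sy$ in \eqref{yeq}. It\^o's formula gives
\[
\zeta=(I-SV)(\psi+\Xi y)+S\Upsilon y+SZ\eta .
\]
By \eqref{alg} this is \eqref{psi}, and \eqref{yy} follows. The drift of $\eta$ is
\[
(-\sA^\top+SU+\Xi Z)\eta+\big[\dot S+S\sA+\sA^\top S-SUS+\Xi(\sC-ZS)\big]y-\Upsilon^\top\psi .
\]
By \eqref{psi} this equals $-\alpha^\top\eta-\beta^\top\zeta+(\dot S+\mathcal B)y$, where $\mathcal B$ is the bracket in \eqref{Sric}.

Now take $X(0)=x$ and $\lambda=-(\cG+z)^{-1}F_0x$. Then $v$ is the optimal control of the penalized problem. By Lemma \ref{cited}, $X=\Phi_\rho x$, where $\Phi_\rho$ is the fundamental matrix of a linear equation and is therefore invertible. Moreover $MX(T)=-z\lambda$, so \eqref{flow} and \eqref{weyl} give
\begin{equation}\label{hom}
\lambda=-(\cG_t+z)^{-1}F_tX(t),\qquad\varphi=-HX .
\end{equation}
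Thus $\eta=0$ and $y=Yx$, with $Y=(I+aH)\Phi_\rho$. Since $x$ is arbitrary, $\dot S+\mathcal B=0$. This proves \eqref{Sric}, \eqref{eta} and the last assertion.

Finally, $V\ge I$ and $\Pi\ge0$ give $\tr\mathcal B\ge\frac12|\Xi|^2-\kappa(1+|\sA|+|\sC|^2)$. As $S$ is bounded by $1$, localization and Lemma \ref{stab}(i) give the $\bmo$ bound.
\end{proof}

Put $\gamma=1+|\sA|+|\sC|+|\Xi|$ and $\sfp=1+\|\Pi\|_\infty$. Then
\begin{equation}\label{sizes}
\|\gamma\|_{\bmo}\le\kappa,\qquad|U|+|Z|+|\Upsilon|\le\kappa\gamma,\qquad|\alpha|\le\kappa\sfp\gamma^2,\qquad|\beta|\le\kappa\sfp\gamma .
\end{equation}
Our Lyapunov function is the derivative of $S$ with respect to the penalty parameter:
\begin{equation}\label{N}
N=-\partial_zS=(I+aH)^{-1}\int\frac{\mu_t(ds)}{(s+z)^2}\,(I+aH)^{-1}=(I-SV)\int\frac{\nu_t(ds)}{(s+z)^2}\,(I-VS).
\end{equation}
The last equality follows by differentiating $\Pi=H(I+\Delta H)^{-1}$ and using \eqref{alg}. Put $\sfn=1+\|N\|_\infty$. By \eqref{stieltjes},
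\[
\Pi_{2\rho}-\Pi_\rho=\int\frac{z/2}{(s+z/2)(s+z)}\,\nu_t(ds)\ge\frac z2\int\frac{\nu_t(ds)}{(s+z)^2},
\]
and therefore
\begin{equation}\label{nbound}
\sfn\le\kappa\big(1+\rho\|\Pi_{2\rho}-\Pi_\rho\|_\infty\big).
\end{equation}

The next estimate is linear in $\sfn$. This is what produces the exponent $1/2$.

\begin{lemma}\label{forward}
Let $\sfr\in L^2_{\mathbb F}$ be nonnegative, and suppose that $|g|\le\gamma\sfr$ and $|h|\le\sfr$. Then the solution of
\[
dy=(\alpha y+g)dt+(\beta y+h)dW,\qquad y(0)=0,
\]
satisfies $\|y\|_{\sup}\le\kappa\,\sfp\,\sfn\,\|\sfr\|$.
\end{lemma}

\begin{proof}
\emph{Step 1: the equation for $N$.} By \eqref{hom} and Lemma \ref{meas}, the solution used there satisfies $\E_t|\lambda|^2=\langle N(t)Y(t)x,Y(t)x\rangle$. Hence $Y^\top NY$ is a martingale. As $Y$ is invertible, $N$ is an It\^o process and
\begin{equation}\label{lyap}
dN=-(N\alpha+\alpha^\top N+\beta^\top N\beta+\tilde N\beta+\beta^\top\tilde N)dt+\tilde NdW,\qquad N(T)=M^\top(aMM^\top+z)^{-2}M .
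\end{equation}
By \eqref{sizes}, the drift of $\tr N^2$ is at least $\frac12|\tilde N|^2-\kappa\sfp^2\sfn^2\gamma^2$. After localization this gives
\begin{equation}\label{Nbmo}
\|\tilde N\|_{\bmo}\le\kappa\,\sfp\,\sfn .
\end{equation}

\emph{Step 2: the terminal value controls $y$.} We may assume $\|y\|_{\sup}<\infty$, by the localization in the proof of Lemma \ref{stab}(ii), with $Y$ in place of $\Phi$. Define
\[
\lambda=-(aMM^\top+z)^{-1}My(T),\qquad\varphi=-Sy,\qquad\psi=-(\Xi+\Pi\Upsilon)y,\qquad X=y+a\varphi,
\]
and $v=\sB^\top\varphi+\sD^\top\psi$. Then $\varphi(T)=M^\top\lambda$. By \eqref{Sric} and \eqref{ab},
\begin{align*}
d\varphi&=-(\sA^\top\varphi+\sC^\top\psi+Sg+\Xi h)dt+(\psi-Sh)dW,\\
dX&=(\sA X+\sB v+g-aSg-a\Xi h)dt+(\sC X+\sD v+h-aSh)dW .
\end{align*}
These are the equations \eqref{HS} with extra terms, of size at most $\kappa\gamma\sfr$ in the drifts and $\kappa\sfr$ in the diffusions. Apply Lemma \ref{stab}(iii) to $(\varphi,\psi-Sh)$ and then Lemma \ref{stab}(ii) to $X$. With \eqref{carleson} we obtain
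\begin{equation}\label{detect}
\|y\|_{\sup}\le\kappa(\|\lambda\|+\|\sfr\|).
\end{equation}

\emph{Step 3: the terminal value.} We have $|\lambda|^2=\langle N(T)y(T),y(T)\rangle$. It\^o's formula and \eqref{lyap} give
\[
\|\lambda\|^2=\E\int_0^T\big[2\langle Ny,g\rangle+2\langle(N\beta+\tilde N)y,h\rangle+\langle Nh,h\rangle\big]dt .
\]
By \eqref{carleson}, \eqref{sizes} and \eqref{Nbmo}, the right side is at most $\kappa\sfp\sfn\|\sfr\|(\|y\|_{\sup}+\|\sfr\|)$. Together with \eqref{detect}, this gives $\|\lambda\|\le\kappa\sfp\sfn\|\sfr\|$, and the lemma follows.
\end{proof}

\begin{lemma}\label{resolvent}
$\|(\cG+aF_0F_0^*+z)^{-1}\|\le\kappa\,\sfp^3\sfn^2$.
\end{lemma}

\begin{proof}
Let $f\in\cH$ and $\lambda=(\cG+aF_0F_0^*+z)^{-1}f$. Solve \eqref{HS} with $X(0)=a\varphi(0)$, that is, with $y(0)=0$. By \eqref{flow}, $MX(T)+z\lambda=f$. Hence
\begin{equation}\label{term}
\lambda=(aMM^\top+z)^{-1}(f-My(T)),\qquad\eta(T)=M^\top(aMM^\top+z)^{-1}f .
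\end{equation}
The process $\sfr=\gamma|\eta|+|\zeta|$ is in $L^2_{\mathbb F}$ by \eqref{carleson}. Let $\tilde y$ solve the equation of Lemma \ref{forward} with $g=\gamma^2\eta$ and $h=\zeta$. By \eqref{eta} and It\^o's formula,
\[
\tfrac12\|\sfr\|^2\le\|\gamma\eta\|^2+\|\zeta\|^2=\E\langle\eta(T),\tilde y(T)\rangle\le\kappa\sfp\sfn\|f\|\,\|\sfr\|.
\]
So $\|\sfr\|\le\kappa\sfp\sfn\|f\|$. In \eqref{yy}, the inhomogeneous terms are bounded by $\kappa\sfp\gamma\sfr$ in the drift and by $\kappa\sfp\sfr$ in the diffusion. A second application of Lemma \ref{forward} gives $\|y\|_{\sup}\le\kappa\sfp^3\sfn^2\|f\|$. Now use \eqref{term}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{gap}
Assume (A1)--(A3), and let $\cE$ be defined by \eqref{defE}.
\begin{enumerate}[(i)]
\item If the attainable space $\mathcal R$ has finite codimension in $\cH$, then $\cE(\rho)=O(\rho^{-1})$ as $\rho\to\infty$. Otherwise
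\[
\liminf_{\rho\to\infty}\sqrt\rho\;\cE(\rho)>0 .
\]
\item For every $\rho>0$,
\begin{equation}\label{cert}
\frac1{c_*+1/\rho}\le\kappa\big(1+|H_\rho(0)|\big)\big(1+\|\Pi_\rho\|_\infty\big)^3\big(1+\rho\|\Pi_{2\rho}-\Pi_\rho\|_\infty\big)^2 .
\end{equation}
\item The following statements are equivalent.
\begin{enumerate}[(a)]
\item Condition (A4) holds.
\item $\sup_\rho|P_\rho(0)|<\infty$ and $\cE(\rho)=O(\rho^{-1})$.
\item $\sup_\rho|P_\rho(0)|<\infty$ and $\liminf_{\rho\to\infty}\sqrt\rho\;\cE(\rho)=0$.
\item For some $\rho>0$, the right side of \eqref{cert} is less than $\rho$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If the codimension is finite, then $\ess\cG\subset[c,\infty)$ for some $c>0$. Lemma \ref{limit} and \eqref{stieltjes} give $\cE(\rho)\le\kappa c^{-2}\rho^{-1}$.

If it is infinite, then $0\in\ess\cG$. As $F_0$ has finite rank, the norm in Lemma \ref{resolvent} equals $\rho$. If $\cE\equiv\infty$ there is nothing to prove. Otherwise $\sfp$ is bounded in $\rho$, and \eqref{nbound} gives $\rho\le c'(1+\rho\,\cE(\rho))^2$ with $c'$ independent of $\rho$. This is the assertion.

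(ii) By \eqref{weyl}, $\|(\cG+z)^{-1/2}F_0\|^2=|H_\rho(0)|$. Hence
\begin{equation}\label{compare}
\cG+aF_0F_0^*+z\le(1+a|H_\rho(0)|)(\cG+z).
\end{equation}
Now apply Lemma \ref{resolvent} and \eqref{nbound}.

(iii) Under (a) we have $|H_\rho(0)|\le\kappa/c_*$ by \eqref{weyl}, so (b) follows from (i). Clearly (b) implies (c). Under (c), the first two factors in \eqref{cert} are bounded and the third is $o(\rho)$ along a sequence, which gives (d). Under (d), inequality \eqref{cert} forces $c_*>0$.
\end{proof}

\begin{remark}\label{det}
If all coefficients, including $M$, are deterministic, then (A4) holds if and only if $|P_\rho(0)|+\|\Pi_\rho\|_\infty$ is bounded in $\rho$. Indeed, in this case $\Xi=\tilde N=0$ and $\gamma\le\kappa$. So \eqref{lyap} is a linear ordinary differential equation with coefficients bounded in terms of $\sfp$, and Gronwall's inequality bounds $\sfn$. Lemma \ref{resolvent} and \eqref{compare} then give $c_*>0$. The converse is part of Theorem \ref{gap}.
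\end{remark}

\section{Sharpness of the exponent}\label{secsharp}

With random coefficients, even uniform convergence of $\Pi_\rho$ does not suffice for (A4). The example below imitates the square-root singularity at the band edge of a Jacobi matrix.

\begin{theorem}\label{sharp}
There are data satisfying (A1)--(A3), with $n=3$, $m=2$ and $\ell=1$, such that $\sup_\rho|P_\rho(0)|<\infty$ and
\[
c\rho^{-1/2}\le\cE(\rho)\le c^{-1}\rho^{-1/2}
\]
for some $c>0$ and all large $\rho$, while $\mathcal R$ has infinite codimension. In particular (A4) fails.
\end{theorem}

\begin{proof}
\emph{The data.} Take $A=C=Q=G=0$ and $R=I$, so that $P_0=0$ and $H_\rho=P_\rho$. Let $t_k=T(1-2^{-k-1})$ for $k\ge0$. Choose four unit vectors in $\R^3$ with pairwise inner products $-1/3$, the vertices of a regular tetrahedron.

We define a killed random walk $(e_k)$ on these vertices, using $W(t_{k+1})-W(t_k)$ for the step from $k$ to $k+1$. It starts alive at a fixed vertex $e_0$. While alive, it moves to each of the other three vertices with probability $1/27$. With probability $8/9$ it dies and keeps its position forever. Let $e_\infty$ be the final position, and set
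\[
M=e_\infty^\top,\qquad B=(0,e_0)1_{[0,t_0]},\qquad D=(e_0,0)\ \text{on }[0,t_0],\qquad D=(e_k,0)\ \text{on }(t_k,t_{k+1}].
\]

\emph{The Riccati solution.} On $(t_k,t_{k+1}]$, equation \eqref{ric} reads
\[
dP=\frac{\Lambda e_ke_k^\top\Lambda}{1+e_k^\top Pe_k}\,dt+\Lambda\,dW .
\]
By It\^o's formula, a bounded process $P\ge0$ satisfies this exactly when $\Pi=P(I+e_ke_k^\top P)^{-1}$ is a martingale. We look for a solution with $P(t_k)=\rho e_ke_k^\top$ if the walk is dead at step $k$, and $P(t_k)=\mathsf P(e_k)$ if it is alive. Here
\[
\mathsf P(e)^{-1}=\sigma ee^\top+q^{-1}(I-ee^\top),\qquad\sigma,q>0 .
\]
With $z=1/\rho$, the martingale property requires
\begin{equation}\label{fixed}
\frac{ee^\top}{1+\sigma}+q(I-ee^\top)=\frac89\,\frac{ee^\top}{1+z}+\frac1{27}\sum_{e'\ne e}\big(\mathsf P(e')^{-1}+ee^\top\big)^{-1}.
\end{equation}
Both sides are symmetric and invariant under the rotation by $2\pi/3$ about $e$. It is therefore enough to compare their values at $e$ and their traces on $e^\perp$.

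Put $\mathsf k=1+(9+8q)\sigma$. Use the orthonormal basis consisting of $e$, a unit vector orthogonal to $e$ in the plane of $e$ and $e'$, and the normal to that plane. In this basis, the diagonal entries of $(\mathsf P(e')^{-1}+ee^\top)^{-1}$ are
\[
1-\frac{9\sigma}{\mathsf k},\qquad\frac{8+9q+q\sigma}{\mathsf k},\qquad q .
\]
Thus \eqref{fixed} is equivalent to
\[
\frac{9(1+q)\sigma^2}{(1+\sigma)\,\mathsf k}=\frac z{1+z},\qquad q+q\sigma(19+17q)=1 .
\]
Near $\sigma=0$, these equations define smooth functions $q=1+O(\sigma)$ and $z=18\sigma^2(1+O(\sigma))$. So for large $\rho$ they have a solution with $\sigma\sim(18\rho)^{-1/2}$.

On $(t_k,t_{k+1}]$, define $\Pi$ as the martingale with terminal value $P(t_{k+1})(I+e_ke_k^\top P(t_{k+1}))^{-1}$, and put $P=\Pi(I-e_ke_k^\top\Pi)^{-1}$. We have $\Pi\ge0$ and
\[
e_k^\top\Pi e_k\le\max\{(1+z)^{-1},\,1-9\sigma/\mathsf k\}<1 .
\]
Hence $P\ge0$ is bounded. It is continuous by \eqref{fixed}, and it equals $\rho M^\top M$ once the walk has died. Its martingale integrand is square integrable, since the walk is alive at step $k$ with probability $9^{-k}$. On $[0,t_0]$, equation \eqref{ric} is solved by
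\[
P(t)^{-1}=\mathsf P(e_0)^{-1}+(t_0-t)e_0e_0^\top .
\]
By the uniqueness in Lemma \ref{cited}, $P=P_\rho$.

\emph{The rate.} The last formula shows that $P_\rho(0)$ is bounded. For $t>t_0$, the matrix $\Pi_\rho(t)$ is a convex combination, with weights independent of $\rho$, of the matrices $(1+z)^{-1}ee^\top$ and $(\mathsf P(e')^{-1}+ee^\top)^{-1}$. These are smooth in $\sigma$ up to $\sigma=0$, because $\langle e,e'\rangle\ne0$. For $t\le t_0$,
\[
\Pi_\rho(t)=(1+\sigma+t_0-t)^{-1}e_0e_0^\top+q(I-e_0e_0^\top).
\]
So $\cE(\rho)$ is bounded above and below by positive multiples of $\sigma$. It is not $O(\rho^{-1})$, and Theorem \ref{gap}(i) shows that the codimension is infinite.
\end{proof}

\section{The closed-form solution}\label{secclosed}

Under (A4), the estimates of Section \ref{secgap} allow us to let $\rho\to\infty$. We now write $S_\rho$ and $\Xi_\rho$ for the processes defined there.

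\begin{theorem}\label{closed}
Assume (A1)--(A4). As $\rho\to\infty$, the processes $S_\rho$ and $\Pi_\rho$ converge in $\|\cdot\|_\infty$ at rate $O(\rho^{-1})$, and $\Xi_\rho$ converges in $L^2_{\mathbb F}$. The limits $S,\Pi,\Xi$ solve \eqref{Sric} with $z=0$ and $\Pi=(I-SV)^{-1}S$.

Define $\Upsilon,\alpha,\beta$ from these limits by \eqref{ab}, and let $x\in\R^n$ and $b\in\cH$. Then \eqref{eta}, with
\[
\eta(T)=a^{-1}M^\top(MM^\top)^{-1}b,
\]
has exactly one solution with $\|\eta\|_{\sup}<\infty$. Let $\vartheta=(I+\Pi V)\zeta-\Pi Z\eta$, and let $y$ solve \eqref{yy} with
\[
y(0)=(I-aS(0))^{-1}(x-a\eta(0)).
\]
Then the optimal multiplier, state and control of (CSLQ) are
\begin{gather*}
\bar\lambda=a^{-1}(MM^\top)^{-1}\big(My(T)-b\big),\qquad\bar X=(I-aS)y+a\eta,\\
\bar u=\Theta\bar X+K_0^{-1}\big[B^\top(\eta-Sy)+D^\top\big(\vartheta-(\Xi+\Pi\Upsilon)y\big)\big].
\end{gather*}
\end{theorem}

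\begin{proof}
By Lemma \ref{limit}, $\nu_t$ is carried by $[c_*,\infty)$. So \eqref{stieltjes} and \eqref{N} show that $\Pi_\rho$ and $S_\rho$ are Lipschitz in $z$ with respect to $\|\cdot\|_\infty$, down to $z=0$. In particular $\sfp$ is bounded, and the drifts in \eqref{Sric} are bounded in $L^1(dt\otimes\mathbb P)$.

It\^o's formula for $\tr(S_\rho-S_{\rho'})^2$ now bounds $\|\Xi_\rho-\Xi_{\rho'}\|^2$ by a constant times $\|S_\rho-S_{\rho'}\|_\infty$. Thus $\Xi_\rho$ converges in $L^2_{\mathbb F}$, the drifts converge in $L^1$, and \eqref{Sric} and the first two identities in \eqref{alg} pass to the limit. The derivation of \eqref{psi}--\eqref{yy} used only these relations, so it remains valid. Also
\[
(I-aS(0))^{-1}=I+aF_0^*\cG^{-1}F_0 .
\]

The solutions of \eqref{HS} with $X(0)=x$ and $\lambda=-(\cG+z)^{-1}F_0x$ converge as $z\to0$, and their limits have $\eta=0$. Hence the equation $dY=\alpha Ydt+\beta YdW$ has an invertible solution with $\|Y\|_{\sup}<\infty$. For a solution of \eqref{eta} with $\|\eta\|_{\sup}<\infty$, the process $Y^\top\eta$ is therefore a martingale. This gives uniqueness.

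By \eqref{dual}, the optimal multiplier is $\bar\lambda=\cG^{-1}(F_0x-b)$. The optimal control in \eqref{normal} is $-\Gamma_0^*\bar\lambda$. So the optimal pair comes from \eqref{HS} with $\lambda=-\bar\lambda$ and $X(0)=x$. For this solution $MX(T)=b$, and hence
\[
My(T)=b+aMM^\top\bar\lambda,\qquad\eta(T)=-M^\top\bar\lambda+S(T)y(T)=a^{-1}M^\top(MM^\top)^{-1}b .
\]
This gives the existence of $\eta$ and the formula for $\bar\lambda$. The identity $X=y+a\varphi=(I-aS)y+a\eta$ gives $\bar X$ and $y(0)$. Finally $\bar u=\Theta\bar X+K_0^{-1/2}v$, and we substitute \eqref{psi}.
\end{proof}

\section{The spectrum of the dual Hessian}\label{secspec}

Theorem \ref{gap} estimates $c_*$ from below. We now find it exactly, together with the rest of the spectrum. Define the deterministic measures
\[
\bar\nu=\E\int_0^T\tr\nu_t\,dt,\qquad\mathfrak m=\tr\mu_0+\bar\nu .
\]
By \eqref{stieltjes}, the function \eqref{defw} is
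\begin{equation}\label{wm}
w(\rho)=\int\frac{\mathfrak m(ds)}{s+1/\rho}.
\end{equation}
In particular $w$ determines $\mathfrak m$.

\begin{theorem}\label{spectrum}
Assume (A1)--(A3). Then
\[
\spec\cG=\supp\mathfrak m,\qquad\ess\cG=\supp\bar\nu .
\]
An open interval disjoint from $\ess\cG$ contains at most $\min\{m,n\}$ eigenvalues of $\cG$, counted with multiplicity.
\end{theorem}

\begin{proof}
Lemmas \ref{meas} and \ref{limit} give $\supp\tr\mu_0\subset\spec\cG$ and $\supp\bar\nu\subset\ess\cG$. Conversely, let $\mathcal I$ be an open interval with $\bar\nu(\mathcal I)=0$. Fix $[s_1,s_2]\subset\mathcal I$ and put
\[
\mathcal Z=\{-s+i\epsilon:\ s_1\le s\le s_2,\ 0<\epsilon\le1\}.
\]
In this proof $\kappa$ may also depend on $\mathcal I,s_1,s_2$, but not on $z\in\mathcal Z$.

\emph{Step 1: uniform bounds.} For $z\in\mathcal Z$, define $H(t,z)$ and $\Pi(t,z)$ by \eqref{stieltjes}. For almost every $(t,\omega)$, both $\Pi$ and $\int|s+z|^{-2}\nu_t(ds)$ are bounded by $\kappa$ on $\mathcal Z$. We use \eqref{yeq} and \eqref{alg} with $a=i$. Since $\operatorname{Im}H\le0$, we have $|(I+iH)^{-1}|\le1$, so $|S|\le2$. By \eqref{alg}, $|(I-SV)^{-1}|\le\kappa$ almost everywhere.

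Let $\Psi=(I+iH)^{-1}$. Taking imaginary parts in $\Pi=H(I+\Delta H)^{-1}$ and using \eqref{alg}, we obtain
\begin{equation}\label{Nc}
\Psi^*\int\frac{\mu_t(ds)}{|s+z|^2}\,\Psi=(I-VS)^*\int\frac{\nu_t(ds)}{|s+z|^2}\,(I-VS)\le\kappa I .
\end{equation}
The left side is continuous in $t$, so a.s.\ it is bounded for all $t$ and all $z\in\mathcal Z$. This has two consequences.

First, let $\mathcal T_\tau=(\cG_\tau+iF_\tau F_\tau^*+z)^{-1}$. Then $\mathcal T_\tau F_\tau=(\cG_\tau+z)^{-1}F_\tau\Psi(\tau)$, and $F_\tau^*\mathcal T_\tau$ is the transpose of this operator. By Lemma \ref{meas} and \eqref{Nc},
\begin{equation}\label{Tb}
F_\tau^*\mathcal T_\tau F_\tau=S(\tau),\qquad\|\mathcal T_\tau F_\tau\|=\|F_\tau^*\mathcal T_\tau\|\le\kappa .
\end{equation}

Second,
\[
S(t,z)-S(t,z')=(z'-z)\,\Psi(t,z)\int\frac{\mu_t(ds)}{(s+z)(s+z')}\,\Psi(t,z').
\]
As $\Psi=\Psi^\top$, the Cauchy--Schwarz inequality and \eqref{Nc} show that $S$ is Lipschitz in $z$, uniformly in $t$. Since it is continuous in $t$ for each $z$, the paths $S(\cdot,z)$, $z\in\mathcal Z$, are a.s.\ equicontinuous.

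\emph{Step 2: slicing.} Fix a small $\varepsilon>0$. Let $\tau_0=0$ and
\[
\tau_{j+1}=T\wedge\inf\Big\{t\ge\tau_j:\ \sup_{z\in\mathcal Z}|S(t,z)-S(\tau_j,z)|^2+\int_{\tau_j}^t(1+|\sA|^2+|\sC|^2)dr\ge\varepsilon^2\Big\}.
\]
By equicontinuity, a.s.\ $\tau_j=T$ for large $j$. For $f\in\cH$, let $\lambda=\mathcal T_0f$ and solve \eqref{HS} with $y(0)=0$, where $y=X-i\varphi$. Then $MX(T)+z\lambda=f$. By \eqref{flow} and \eqref{Tb}, for each stopping time $\tau$,
\begin{equation}\label{lamtau}
\lambda=\mathcal T_\tau(f-F_\tau y(\tau)),\qquad\|\varphi(\tau)+S(\tau)y(\tau)\|=\|F_\tau^*\mathcal T_\tau f\|\le\kappa\|f\|.
\end{equation}

Let $\mathcal N=\|y\|_{\sup}+\|\varphi\|_{\sup}+\|\psi\|$, with all norms taken on $[\tau_j,\tau_{j+1}]$. On this interval, the drifts of $y$ and $\varphi$ have $\|\cdot\|_1$ norm at most $\kappa\varepsilon\mathcal N$, and $\|\sC y+Z\varphi\|\le\kappa\varepsilon\mathcal N$. By \eqref{lamtau}, the process $\bar\eta=\varphi+S(\tau_j)y$ satisfies $\|\bar\eta(\tau_{j+1})\|\le\kappa\|f\|+\varepsilon\mathcal N$. Therefore $\|\bar\eta\|_{\sup}$ and the $L^2$ norm of its martingale integrand
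\[
(I-S(\tau_j)V)\psi+S(\tau_j)(\sC y+Z\varphi)
\]
are at most $\kappa(\|f\|+\varepsilon\mathcal N)$.

For small $\varepsilon$, the matrix $I-S(\tau_j)V$ has inverse bounded by $\kappa$ on this interval, by Step 1. So $\|\psi\|\le\kappa(\|f\|+\varepsilon\mathcal N)$. Equation \eqref{yeq} then bounds $y$, and $\varphi=\bar\eta-S(\tau_j)y$. Altogether
\[
\mathcal N\le\kappa(\|y(\tau_j)\|+\|f\|+\varepsilon\mathcal N).
\]
Fix $\varepsilon$ so small that the last term can be absorbed. By induction, $\|y(\tau_k)\|$ is bounded uniformly in $z\in\mathcal Z$, for each $k$.

Suppose now that $f$ vanishes outside $\{\tau_k=T\}$ for some $k$. Such $f$ are dense in $\cH$. Then $f=F_{\tau_k}\xi$ with $\xi=M^\top(MM^\top)^{-1}f$, and \eqref{lamtau} gives $\lambda=\mathcal T_{\tau_k}F_{\tau_k}(\xi-y(\tau_k))$. By \eqref{Tb},
\begin{equation}\label{dense}
\sup_{z\in\mathcal Z}\|(\cG+iF_0F_0^*+z)^{-1}f\|<\infty .
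\end{equation}

\emph{Step 3: conclusion.} Let $\cH_0$ be the smallest closed $\cG$-invariant subspace containing the range of $F_0$, and let $\mathsf Q$ be the orthogonal projection onto $\cH_0^\perp$. Then $\mathsf Q\lambda=(\cG+z)^{-1}\mathsf Qf$. By \eqref{dense}, the spectral measure of $\mathsf Qf$ gives mass $O(\epsilon^2)$ to $[s-\epsilon,s+\epsilon]$, uniformly for $s\in[s_1,s_2]$. It therefore vanishes on $[s_1,s_2]$. By density, and since $[s_1,s_2]$ was arbitrary, $\cG$ has no spectrum in $\mathcal I$ on $\cH_0^\perp$.

On $\cH_0$, the operator $\cG$ is unitarily equivalent to multiplication by $s$ in $L^2(\mu_0)$. If also $\mu_0(\mathcal I)=0$, then $\mathcal I\cap\spec\cG=\emptyset$. This proves the first formula.

In general, choose $\omega$ and $t_j\downarrow0$ such that $\nu_{t_j}(\mathcal I)=0$ and $\Delta(t_j)\to\Delta_*$. The rank of $\Delta_*$ is at most $\min\{m,n\}$. The measure built from $(\mu_0,\Delta_*)$ in Lemma \ref{meas} is the weak limit of $\nu_{t_j}$, so it vanishes on $\mathcal I$. The constants are cyclic for $s+\iota\Delta_*\iota^*$, so this operator has no spectrum in $\mathcal I$. It differs from multiplication by $s$ by an operator of rank at most $\min\{m,n\}$. Hence the spectral projection of $\cG$ onto $\mathcal I$ has at most that rank, which proves the remaining assertions.
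\end{proof}

\begin{corollary}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item Condition (A4) holds if and only if $w$ extends holomorphically to $\rho=\infty$. In that case $c_*$ is the radius of convergence of the expansion of $w$ in powers of $1/\rho$.
\item The dual problem has a maximizer for every $(x,b)$ for which (CSLQ) is feasible if and only if $w$ extends meromorphically to $\rho=\infty$.
\item The codimension of $\mathcal R$ is either infinite or at most $\min\{m,n\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{wm} and the Stieltjes inversion formula, $z\mapsto w(1/z)$ extends holomorphically to $\{|z|<c\}$ if and only if $\mathfrak m([0,c))=0$. It extends holomorphically to the punctured disc if and only if $\mathfrak m((0,c))=0$, and then it has at most a simple pole at $0$. With Theorem \ref{spectrum}, this gives (i).

The problem is feasible exactly when $F_0x-b$ lies in the range of $\Gamma_0$, which is the range of $\cG^{1/2}$. By \eqref{dual}, a maximizer exists exactly when $F_0x-b$ lies in the range of $\cG$. The two ranges coincide if and only if $0$ is not an accumulation point of $\spec\cG$. This gives (ii).

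If the codimension is finite, it is the multiplicity of the eigenvalue $0\notin\ess\cG$, and (iii) follows.
\end{proof}

\begin{remark}
Assume (A4). The ALM of \cite{ZZ}, with penalty $\rho$ and step size $\rho$, satisfies the classical recursion $\lambda^{k+1}-\bar\lambda=(I+\rho\cG)^{-1}(\lambda^k-\bar\lambda)$. Its worst-case contraction factor is therefore exactly $(1+\rho c_*)^{-1}$. Inequality \eqref{cert} bounds this factor in terms of the Riccati solutions, and part (i) of the corollary determines it.
\end{remark}

\end{document}
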